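# Recurrent Neural Language Models Simulate Probabilistic Automata in Almost Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models built on Heaviside Elman networks define exactly the same distributions as deterministic probabilistic finite-state automata. For an automaton with $N$ states over $k$ symbols, the known simulation uses $Nk$ neurons and has been claimed to be optimal. We show that the worst-case number of neurons is $N^{1+o(1)}$, however large the alphabet is. The simulation is exact and takes one recurrent step per symbol. For $k\le N^{1/2-\varepsilon}$ the worst case is $\Theta(N)$, and for $k=o(N^{1/6})$ it is $(1+o(1))N$. We also prove that $O(N)$ neurons do not suffice in general: some automata require $\Omega(\min\{k,\,N\log N/(\log\log N)^2\})$. The upper bounds replace the one-hot encoding of the state with a batch code over the rationals. The superlinear lower bound compresses the thresholds of an arbitrary network.

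## 1 Introduction

Let $\Sigma$ be a finite alphabet. A **language model** (LM) assigns probabilities summing to one to the strings over $\Sigma$, and two LMs are **weakly equivalent** if they agree on every string. Svete and Cotterell (2023) proved that the LMs defined by Heaviside Elman recurrent neural networks (HRNNs) are those defined by deterministic probabilistic finite-state automata (DPFSAs). This paper concerns the cost of that equivalence: how many neurons does it take to simulate an automaton with $N$ states and $k$ symbols?

Svete and Cotterell extend a construction of Minsky (1954) and use $Nk$ neurons, one per state–symbol pair. They also state a matching $\Omega(Nk)$ lower bound, but their rank argument establishes only $\Omega(\min\{N,k\})$. As far as we know, later work has not closed this gap. It matters for language modeling, where the alphabet is a large vocabulary.

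We show that the factor $k$ can be removed almost entirely, so the $\Omega(Nk)$ claim is false. Our networks store a state as a *sum* of vectors, one per active neuron. If each state can be written as such a sum in many disjoint ways, the same neurons can serve all transitions. We then show that a small overhead is unavoidable for large alphabets. Table 1 collects the bounds.

| Alphabet size | Neurons necessary | Neurons sufficient |
|---|---|---|
| $k=o(N^{1/6})$ | $N$ | $(1+o(1))N$ |
| $k\le N^{1/2-\varepsilon}$ | $N$ | $O(N/\varepsilon)$ |
| any $k$ | $N$ | $N^{1+o(1)}$ |
| $k\ge N\log N$ | $\Omega\big(N\log N/(\log\log N)^2\big)$ | $N^{1+o(1)}$ |

*Table 1: Worst-case size of an HRNN LM weakly equivalent to an $N$-state DPFSA.*

## 2 Finite-state Language Models

We write $[n]=\{1,\dots,n\}$ and $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$. Logarithms are to base 2.

**Definition 2.1.** A **DPFSA** consists of a finite set of states $Q$, an initial state $q_0$, a transition function $\delta\colon Q\times\Sigma\to Q$, and a distribution $p(\cdot\mid q)$ on $\overline\Sigma$ for every $q\in Q$. With $q_t=\delta(q_{t-1},y_t)$, it gives the string $\mathbf y=y_1\cdots y_T$ the probability
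$$p(\mathbf y)=p(\mathrm{EOS}\mid q_T)\prod_{t=1}^{T}p(y_t\mid q_{t-1}).$$
It has **full support** if every $p(z\mid q)$ is positive.

A missing transition is treated as one of probability zero. We write $\delta(\mathbf y)=q_T$, $N=|Q|$ and $k=|\Sigma|$. The vector $e_q\in\mathbb Q^N$ is the one-hot encoding of $q$.

## 3 Recurrent Neural Language Models

We use the model of Svete and Cotterell (2023).

**Definition 3.1.** An **HRNN** of **size** $D$ has an initial vector $h_0\in\mathbb R^D$ and the recurrence
$$h_t=H\big(Uh_{t-1}+v(y_t)\big).$$
Here $U\in\mathbb R^{D\times D}$, $v\colon\Sigma\to\mathbb R^D$, and $H(x)=\mathbf 1\{x>0\}$ is applied entrywise. The hidden state after reading $\mathbf y$ is $h(\mathbf y)$.

The function $v$ collects the symbol embedding, the input matrix and the bias. With one-hot inputs, as in Minsky's construction, it can be any function.

**Definition 3.2.** An **HRNN LM** adds a real output matrix $E\in\mathbb R^{(k+1)\times D}$. After reading $\mathbf y$, it draws the next element of $\overline\Sigma$ from $\mathrm{softmax}(Eh(\mathbf y))$ or from $\mathrm{sparsemax}(Eh(\mathbf y))$.

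Sparsemax is the Euclidean projection onto the probability simplex (Martins and Astudillo, 2016). A softmax of real numbers is strictly positive, so with softmax we simulate automata of full support. Infinite output weights are discussed in §6.

**Definition 3.3.** Fix one of the two output functions. Then $D^*(N,k)$ is the least $D$ such that every DPFSA with at most $N$ states over $k$ symbols (of full support, in the case of softmax) has a weakly equivalent HRNN LM of size at most $D$.

All our bounds on $D^*$ hold for both output functions.

## 4 Almost Linear Simulation of DPFSAs

**Theorem 4.1 (Informal).** *The worst-case size of an HRNN LM simulating an $N$-state DPFSA is $N^{1+o(1)}$, over every alphabet.*

The lower bound is proved in §5. The upper bound takes the following precise form.

**Theorem 4.2.**

1. *For all $N\ge4$ and all $k$,*
$$D^*(N,k)\le N\cdot 2^{O\left((\log N)^{2/3}(\log\log N)^{1/3}\right)},$$
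*with an absolute implied constant.*
2. *If $2k\le N^{1/3}$, then $D^*(N,k)\le N+128\,kN^{5/6}$.*
3. *If $\varepsilon>0$, $N\ge6$ and $k\le N^{1/2-\varepsilon}$, then $D^*(N,k)\le10\lceil2/\varepsilon\rceil N$.*

The proof has two steps: (i) a batch code yields an HRNN LM, and (ii) short batch codes exist.

### 4.1 Batch Codes Yield HRNNs

We need a version of the batch codes of Ishai et al. (2004) in which decoding is plain addition over the rationals.

**Definition 4.3.** A **$\kappa$-batch code** of length $D$ is a list $w_1,\dots,w_D\in\mathbb Q^N$ with the following property. For any $j_1,\dots,j_\kappa\in Q$, repetitions allowed, there are pairwise disjoint **recovery sets** $R_1,\dots,R_\kappa\subseteq[D]$ with
$$\sum_{i\in R_s}w_i=e_{j_s}\qquad(s\in[\kappa]).$$
The code is **signed** if one can also choose sets $R'_1,\dots,R'_\kappa$ with $\sum_{i\in R'_s}w_i=-e_{j_s}$, so that all $2\kappa$ sets are pairwise disjoint.

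Appending $-w_1,\dots,-w_D$ makes any batch code signed and doubles its length.

**Lemma 4.4.** *If there is a signed $\min\{N,k\}$-batch code of length $D$, then $D^*(N,k)\le D$.*

The rest of this subsection gives the construction. After adding unreachable states if needed, take $Q=[N]$ and $\Sigma=[k]$. Let $\kappa=\min\{N,k\}$.

**Hidden states.** Let $W$ be the matrix with columns $w_1,\dots,w_D$. The network maintains the invariant
$$Wh(\mathbf y)=e_{\delta(\mathbf y)}.\tag{1}$$
It holds initially if $h_0$ is the indicator vector of a recovery set for $q_0$.

**Transitions.** Given $j_1,\dots,j_\kappa$, choose sets as in Definition 4.3 and put $R'_0=\emptyset$. Define $\tau_i=s$ if $i\in R_s\cup R'_{s-1}$ for some $s\in[\kappa]$, and $\tau_i=\kappa+1$ otherwise. This is well defined because the sets are disjoint. For every $s\in[\kappa]$,
$$\sum_{i:\,\tau_i\le s}w_i=\sum_{r\le s}e_{j_r}-\sum_{r<s}e_{j_r}=e_{j_s}.\tag{2}$$
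One neuron can test $\tau_i\le s$, with $s$ standing for either the state or the symbol.

*Case $\kappa=N$.* For each symbol $y$, let $\tau_i(y)$ be the numbers obtained from the sequence $\delta(1,y),\dots,\delta(N,y)$. Set
$$U_{i,:}=(1,2,\dots,N)\,W,\qquad v_i(y)=\tfrac12-\tau_i(y).$$
If $Wh=e_q$, then neuron $i$ fires on $y$ exactly when $\tau_i(y)\le q$.

*Case $\kappa=k$.* For each state $q$, let $\tau_i(q)$ be the numbers obtained from the sequence $\delta(q,1),\dots,\delta(q,k)$. Set
$$U_{i,:}=-\big(\tau_i(1),\dots,\tau_i(N)\big)\,W,\qquad v_i(y)=y+\tfrac12.$$
If $Wh=e_q$, then neuron $i$ fires on $y$ exactly when $\tau_i(q)\le y$.

In both cases, (2) shows that the next hidden state $h'$ satisfies $Wh'=e_{\delta(q,y)}$. So (1) follows by induction.

**Probabilities.** Let $M$ be the matrix whose $q$th column is $p(\cdot\mid q)$ for sparsemax and $\ln p(\cdot\mid q)$ for softmax. Set $E=MW$. By (1), $Eh(\mathbf y)$ is column $\delta(\mathbf y)$ of $M$, which the output function maps to $p(\cdot\mid\delta(\mathbf y))$. All conditional distributions agree, which proves Lemma 4.4. ∎

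### 4.2 Short Batch Codes Exist

**Lemma 4.5.** *In each of the three cases of Theorem 4.2, there is a signed $\min\{N,k\}$-batch code whose length obeys the stated bound.*

The proof is in Appendix A. Together with Lemma 4.4, it gives Theorem 4.2.

The main case is the first. Reed–Muller codes give short batch codes over finite fields, but the readout $Wh$ cannot reduce modulo a prime. We instead place the states on an integer sphere, where the inner product with a point distinguishes it from all other points. Splitting the point into digits replaces this inner product by a few with small coefficients. These can be evaluated modulo a prime only slightly larger than the coordinates. Counting the solutions of the resulting linear equations gives identities that hold exactly over $\mathbb Q$.

## 5 Lower Bounds on the Size of the Simulation

Invariant (1) may look like a design choice. For suitable probabilities, however, every simulation satisfies it.

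**Lemma 5.1.** *For every $\delta$ and $q_0$ there are distributions $p(\cdot\mid q)$ of full support with the following property. Every weakly equivalent HRNN LM of size $D$ admits a matrix $W\in\mathbb Q^{N\times D}$ satisfying (1) for all nonempty strings.*

The proof, in Appendix B.1, uses the fact that hidden states are binary and applies linear algebra over $\mathbb Q$.

### 5.1 Dependence on the Number of States

**Theorem 5.2.** *For all $N,k\ge1$, we have $D^*(N,k)\ge N$.*

*Proof.* Let one symbol permute the states cyclically, so that each state is reached by a nonempty string. The image of the matrix $W$ from Lemma 5.1 then contains every $e_q$. Hence $W$ has at least $N$ columns. ∎

Unlike a bound based on the real rank of $E$, this one holds even for a one-letter alphabet.

### 5.2 Dependence on the Alphabet

**Theorem 5.3.** *For $N\ge4$ and $k\ge1$,*
$$D^*(N,k)=\Omega\left(\min\left\{k,\ \frac{N\log N}{(\log\log N)^2}\right\}\right).$$

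In particular, $D^*(N,k)/N\to\infty$ whenever $N\to\infty$ and $k/N\to\infty$.

The proof occupies Appendices B.2 and B.3. Each neuron orders the states, and a symbol selects one threshold in each order. A list of $D\ge N$ thresholds carries enough information to specify any function $Q\to Q$, so direct counting fails. We show that, for a small set of typical target states, $O(D(\log\log N)^2)$ bits already determine which states are sent to each target. Random transitions into such a set carry $\Omega(N\log N)$ bits.

## 6 Discussion

**The cost of the alphabet.** Combining parts 1 and 3 of Theorem 4.2 gives, for $\kappa=\min\{N,k\}\ge4$,
$$N\le D^*(N,k)\le N\cdot2^{O\left((\log\kappa)^{2/3}(\log\log\kappa)^{1/3}\right)}.$$
Indeed, part 3 applies if $k\le N^{1/4}$, and otherwise $\log N\le4\log\kappa$. Minsky's factor $k$ thus becomes $\min\{N,k\}^{o(1)}$. Even for two symbols, part 2 lowers $2N$ to the asymptotically optimal $(1+o(1))N$.

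**The earlier lower bound.** The rank argument of Svete and Cotterell (2023) is unaffected by our results. Their factor $k$ comes from a separate proof sketch, which considers dense symbol encodings for a family of three-state automata. Nine neurons suffice for any three-state automaton, however: let neuron $(q,j)$ fire when the previous state is $q$ and the current symbol $y$ satisfies $\delta(q,y)=j$. Theorem 5.3 gives a linear lower bound in $k$ up to $k=N\log N/(\log\log N)^2$. By Theorem 4.2, no such bound extends beyond $k=N^{1+o(1)}$.

**Infinite output weights.** Svete and Cotterell also let softmax produce zeros by allowing $-\infty$ in $E$, with $0\cdot(-\infty)=0$. Our construction supports this with $k(k+1)$ extra neurons. For $(y,z)\in\Sigma\times\overline\Sigma$, add a neuron that fires when the current symbol is $y$ and the previous state $q$ satisfies $p(z\mid\delta(q,y))=0$. By (1), this is a threshold test. Give the neuron output weight $-\infty$ on $z$ and $0$ elsewhere, and replace $\ln0$ by $0$ in $M$. In $h_0$, activate one such neuron for each $z$ with $p(z\mid q_0)=0$. The upper bounds in the first two rows of Table 1 are unchanged.

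**ReLU activations.** All pre-activations in §4.1 are half-integers. On these, $H(x)=\mathrm{ReLU}(x+\frac12)-\mathrm{ReLU}(x-\frac12)$. Theorem 4.2 therefore holds for ReLU Elman networks at twice the size.

## 7 Related Work

The closest work is Svete and Cotterell (2023), whose Lemma 4.2 and Theorem 5.1 we strengthen. Svete, Chan and Cotterell (2024) obtain much smaller networks for structured families of automata and cite the product lower bound for the general case. Svete, Nowak, Sahabdeen and Cotterell (2024) simulate nondeterministic automata with $O(Nk)$ ReLU neurons and a nonlinear output map, and record the rank bound $\Omega(\min\{N,k\})$. A recent construction for leaky spiking neurons with a linear state readout uses $Nk+1$ neurons (Senge, 2026).

For unweighted automata over a fixed alphabet, Alon et al. (1991), Indyk (1995) and Horne and Hush (1996) construct threshold networks of size sublinear in $N$. By Theorem 5.2, such networks cannot reproduce arbitrary probabilities. Goudreau et al. (1994) show that first-order single-layer networks must in general represent one state by several hidden vectors, as ours do.

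Our codes draw on several earlier ideas. Ishai et al. (2004) introduced batch codes and derived them from smooth codes. The use of a sphere goes back to Behrend (1946). Dvir et al. (2011) use spheres in the matching vector codes of Yekhanin (2008) and Efremenko (2012). Appendix A.1 follows that approach, but decodes along a subspace spanned by digit vectors instead of along a line. Appendix A.2 uses the greedy argument of Dimakis et al. (2014) on the lines of Wenger (1991), and adds a grid that recovers both signs from one copy of each $e_q$. Appendix A.3 is a standard type of finite-geometry code (see Polyanskii and Vorobyev, 2019).

The lower bound begins with a random-subset argument in the style of Katz and Trevisan (2000). It then uses the expectation-threshold theorem of Park and Pham (2024) and the fractional stable matchings of Aharoni and Fleiner (2003).

## 8 Conclusion

An HRNN LM needs $N^{1+o(1)}$ neurons in the worst case to represent an $N$-state DPFSA, over any alphabet. For small alphabets, one neuron per state is asymptotically necessary and sufficient. For large alphabets, the number of neurons per state is unbounded but grows more slowly than any power of $N$.

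## Limitations

For large alphabets we determine the exponent of $N$ but not the subpolynomial factor. We also do not know where, between roughly $k=\sqrt N$ and $k=N$, linear size stops being enough. The bounds are asymptotic, and they count neurons rather than parameters. The lower bounds concern exact equivalence and Heaviside activations, and for sparsemax they use irrational probabilities. Part 1 of Theorem 4.2 handles zero probabilities through sparsemax; we do not claim it for softmax with infinite weights.

## References

- R. Aharoni and T. Fleiner. 2003. On a lemma of Scarf. *J. Combin. Theory B*, 87.
- N. Alon, A. K. Dewdney, and T. J. Ott. 1991. Efficient simulation of finite automata by neural nets. *J. ACM*, 38.
- F. A. Behrend. 1946. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 32.
- A. G. Dimakis, A. Gál, A. S. Rawat, and Z. Song. 2014. Batch codes through dense graphs without short cycles. arXiv:1410.2920.
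- Z. Dvir, P. Gopalan, and S. Yekhanin. 2011. Matching vector codes. *SIAM J. Comput.*, 40.
- K. Efremenko. 2012. 3-query locally decodable codes of subexponential length. *SIAM J. Comput.*, 41.
- M. W. Goudreau, C. L. Giles, S. T. Chakradhar, and D. Chen. 1994. First-order versus second-order single-layer recurrent neural networks. *IEEE Trans. Neural Networks*, 5.
- B. G. Horne and D. R. Hush. 1996. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9.
- P. Indyk. 1995. Optimal simulation of automata by neural nets. *STACS*.
- Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. 2004. Batch codes and their applications. *STOC*.
- J. Katz and L. Trevisan. 2000. On the efficiency of local decoding procedures for error-correcting codes. *STOC*.
- A. Martins and R. Astudillo. 2016. From softmax to sparsemax: A sparse model of attention and multi-label classification. *ICML*.
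- M. Minsky. 1954. *Neural Nets and the Brain Model Problem*. PhD thesis, Princeton University.
- J. Park and H. T. Pham. 2024. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.*, 37.
- N. Polyanskii and I. Vorobyev. 2019. Constructions of batch codes via finite geometry. arXiv:1901.06741.
- S. Senge. 2026. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.39.6.
- A. Svete, R. S. M. Chan, and R. Cotterell. 2024. On efficiently representing regular languages as RNNs. arXiv:2402.15814.
- A. Svete and R. Cotterell. 2023. Recurrent neural language models as probabilistic finite-state automata. *EMNLP*. arXiv:2310.05161.
- A. Svete, F. Nowak, A. M. Sahabdeen, and R. Cotterell. 2024. Lower bounds on the expressivity of recurrent neural language models. arXiv:2405.19222.
- R. Wenger. 1991. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory B*, 52.
- S. Yekhanin. 2008. Towards 3-query locally decodable codes of subexponential length. *J. ACM*, 55.

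## Appendix A: Construction of the Codes

This appendix proves the three cases of Lemma 4.5. In both appendices, $L=\log N$ and $\lambda=\log L$.

### A.1 Arbitrary Alphabets

We construct an $N$-batch code, which also serves any smaller number of requests. Taking $N$ copies of each $e_q$ handles bounded $N$, so we may assume that $N$ is large.

**The sphere.** Let $c\ge1$ and $n\ge\max\{c,3\}$ be integers with
$$n^{c(n-2)-1}\ge N,\tag{3}$$
and put $m=n^c$. The squared norm takes at most $nm^2$ values on $\{0,\dots,m-1\}^n$. So at least $m^{n-2}/n\ge N$ points share a norm. Identify $Q$ with $N$ of them. By Bertrand's postulate, there is a prime $P$ with $n^2m<P\le2n^2m$.

Write each $a\in Q$ in base $n$:
$$a=\sum_{s=0}^{c-1}n^sa^{(s)},\qquad a^{(s)}\in\{0,\dots,n-1\}^n.$$
Let $V_a\subseteq\mathbb F_P^n$ be a $c$-dimensional subspace containing these $c$ digit vectors.

For $b\in Q\setminus\{a\}$, equality of norms gives $\langle a,a-b\rangle=\frac12\|a-b\|^2\ne0$. So some integer $\langle a^{(s)},a-b\rangle$ is nonzero. Its absolute value is less than $n^2m$, so it remains nonzero modulo $P$. Thus the linear map $z\mapsto\langle b-a,z\rangle$ is nonzero on $V_a$, and takes every value in $\mathbb F_P$ equally often on each coset of $V_a$.

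**The code.** For $z\in\mathbb F_P^n$ and $u\in\mathbb F_P$, define $w_{z,u}\in\mathbb Q^N$ by
$$w_{z,u}(b)=P^{-c}\big(\mathbf 1\{\langle b,z\rangle=u\}-\mathbf 1\{\langle b,z\rangle=u+1\}\big),$$
where the two equalities are tested in $\mathbb F_P$. Every coset $C$ of $V_a$ satisfies
$$\sum_{z\in C}w_{z,\langle a,z\rangle}=e_a.$$
Indeed, at coordinate $a$ each of the $P^c$ terms is $P^{-c}$. At a coordinate $b\neq a$, the values $0$ and $1$ of $\langle b-a,z\rangle$ occur equally often, so the terms cancel.

The code consists of $P^{2c}$ copies of the list $(w_{z,u})$ and has length $P^{n+2c+1}$. Each state has $P^{2c}P^{n-c}\ge NP^c$ pairwise disjoint recovery sets of size $P^c$, one per copy and coset. Serve the $N$ requests in turn. Fewer than $NP^c$ positions are occupied before any request, so one of its recovery sets is still free.

**The length.** Take $c=\lceil(L/\lambda)^{1/3}\rceil$, and let $n\ge3$ be the least integer satisfying (3). Then $n\log n=\Theta(L/c)$, so $\log n=\Theta(\lambda)$ and $n=\Theta(c^2)$. In particular, $n>\max\{c,3\}$ for large $N$.

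Minimality gives $(c(n-3)-1)\log(n-1)<L$, and hence $cn\log n\le L+O(c\log n)$. The logarithm of the length is therefore at most
$$(n+2c+1)\big((c+2)\log n+1\big)=cn\log n+O\big((n+c^2)\log n\big)\le L+O(L^{2/3}\lambda^{1/3}).$$
Making the code signed costs a factor of two. ∎

### A.2 Alphabets with $2k\le N^{1/3}$

Let $r$ be the least power of two with $r^6\ge N$, and let $\mathbb F$ be the field of order $r^2$. Identify $Q$ with a subset of $\mathbb F^3$. For $S\subseteq\mathbb F^3$, write $e(S)=\sum_{x\in S\cap Q}e_x$.

Choose $2k\le r^2$ distinct directions of the form $(1,t,t^2)$. Any three are linearly independent, by the Vandermonde determinant. Consider the $2kr^4$ lines in these directions, and arrange the points of each line arbitrarily in an $r\times r$ grid. The code consists of:

- the vector $e_x$, for each $x\in Q$;
- the vector $-e(R)$, for each row $R$ of each line;
- the vector $e(C)$, for each column $C$ of each line.

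Its length is $N+4kr^5\le N+128kN^{5/6}$.

Suppose $j\in Q$ lies in row $R$ and column $C$ of a line $\ell$. Then
$$-e_j=-e(R)+e(R\setminus\{j\}),\qquad e_j=e(C)-\sum_{R'\ne R}e(R')+e\big(\ell\setminus(R\cup C)\big),$$
where $R'$ ranges over the other rows of $\ell$. Either sign can thus be recovered from the row and column vectors of $\ell$ and the vectors $e_x$ with $x\in\ell\setminus\{j\}$.

Assign lines to the $2k$ signed requests in turn. For a request at $j$, say that an earlier line $\ell'$ *blocks* a line $\ell\ni j$ if $\ell'$ meets $\ell\setminus\{j\}$. If $j\in\ell'$, then $\ell'$ blocks only itself. If $j\notin\ell'$, it blocks at most one line, because two blocked lines and $\ell'$ would have three distinct coplanar directions.

There are $2k$ lines through $j$ and fewer than $2k$ earlier requests, so an unblocked line exists. The chosen lines are distinct, and they are pairwise disjoint once each has its requested point removed. Hence the recovery sets are disjoint. ∎

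### A.3 Alphabets with $k\le N^{1/2-\varepsilon}$

Let $r$ be the least power of two with $r^2\ge N$, and identify $Q$ with a subset of $\mathbb F_r^2$. Take the vectors $-e_x$ for $x\in Q$, and the vectors $\sum_{x\in\ell\cap Q}e_x$ for the $r^2$ nonvertical lines $\ell$. There are at most $5N$ of them.

For each of the $k$ requests $j$, independently choose a uniformly random nonvertical line $\ell$ through $j$. Recover $e_j$ from the vector of $\ell$ and the vectors $-e_x$ for the other states on $\ell$. A request uses any fixed vector with probability at most $1/r$. With $\rho=\lceil2/\varepsilon\rceil$, the probability that some vector is used at least $\rho$ times is at most
$$5N(k/r)^\rho\le5N^{1-\varepsilon\rho}\le5/N<1.$$
So $\rho$ copies of the list form a $k$-batch code. Its signed version has length at most $10\rho N$. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.1

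Fix $y_0\in\Sigma$. We choose the distributions together with real numbers $\theta_q$ that are linearly independent over $\mathbb Q$.

- For softmax, assign a different prime $P_q$ to each state. Let $p(y_0\mid q)=P_q/(P_q+k)$, and give every other element of $\overline\Sigma$ probability $1/(P_q+k)$. The numbers $\theta_q=\ln P_q$ are independent by unique factorization.
- For sparsemax, choose any $\mathbb Q$-linearly independent $\theta_q\in(0,\frac1{k+1})$. Start from the uniform distribution and move mass $\theta_q/2$ from EOS to $y_0$.

In both cases the stopping probability is bounded below, so the string probabilities sum to one.

We first check that a weakly equivalent network has the same conditional distributions. In either model, let $\bar p(\mathbf y)$ be the product of the conditional probabilities along $\mathbf y$, without EOS. For all $\mathbf y$ and $t$,
$$\sum_{\mathbf z}p(\mathbf y\mathbf z)\le\bar p(\mathbf y),\qquad\sum_{|\mathbf y|<t}p(\mathbf y)+\sum_{|\mathbf y|=t}\bar p(\mathbf y)=1.$$
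The total mass is one, so summing the inequality over $|\mathbf y|=t$ shows that it is an equality. The two models therefore have the same positive values $\bar p(\mathbf y)$. Taking ratios shows that their conditional distributions agree.

Let $u=E_{y_0,:}-E_{\mathrm{EOS},:}$. For softmax, $u\cdot h$ is the natural logarithm of the ratio of the probabilities of $y_0$ and EOS. A strictly positive sparsemax output differs from its input by a constant vector, so in that case $u\cdot h$ is the difference of the two probabilities. Either way,
$$u\cdot h(\mathbf y)=\theta_{\delta(\mathbf y)}.$$

On the $\mathbb Q$-span of all the numbers $\theta_q$ and $u_i$, choose a $\mathbb Q$-linear map $\varphi$ into $\mathbb Q^N$ with $\varphi(\theta_q)=e_q$. Let $W$ have columns $\varphi(u_i)$. For nonempty $\mathbf y$ the vector $h(\mathbf y)$ is binary, so applying $\varphi$ to the last equation gives (1). ∎

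### B.2 Compressing the Thresholds

A **frame** of size $D$ consists of vectors $w_1,\dots,w_D\in\mathbb Q^N$ and bijections $\pi_1,\dots,\pi_D\colon Q\to[N]$. It **realizes** $f\colon Q\to Q$ if there are thresholds $t\in\{\frac12,\frac32,\dots,N+\frac12\}^D$ such that
$$\sum_{i:\,\pi_i(q)<t_i}w_i=e_{f(q)}\qquad\text{for all }q\in Q.\tag{4}$$
We call the indices $i\in[D]$ neurons. The **trace** of $f$ on $T\subseteq Q$ is the tuple $(f^{-1}(j))_{j\in T}$.

**Lemma B.1.** *Let $N$ be sufficiently large and $N\le D\le NL/(400\lambda^2)$. Every frame of size $D$ has a set of at least $3N/4$ states, called good, with the following property. For every set $T$ of at most $\sqrt N$ good states, the functions realized by the frame have at most $2^{NL/8}$ distinct traces on $T$.*

We use Theorem 1.1 of Park and Pham (2024) in the following form. An $\alpha$-random subset contains each element independently with probability $\alpha$.

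**Theorem (Park and Pham).** *There is an absolute constant $K$ for which the following holds. Let $D\ge2$, and let $\mathcal F$ be a family of subsets of $[D]$ closed under supersets. Suppose an $\alpha$-random subset belongs to $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ of subsets of $[D]$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and*
$$\sum_{g\in\mathcal G}\left(\frac{\alpha}{K\log D}\right)^{|g|}\le\frac12.$$

*Proof of Lemma B.1.*

**Step 1: good states.** Let $\mathcal F_j$ consist of the sets $X\subseteq[D]$ such that
$$e_j-e_{j'}\in\operatorname{span}\{w_i:i\in X\}\quad\text{for some }j'\ne j.$$
This family is closed under supersets.

For fixed $X$, group the states according to the class of $e_j$ modulo this span. A group of size $s$ contributes $s-1$ independent differences to the span, and different groups use disjoint coordinates. So at most $2|X|$ states lie in groups of size at least two. That is, $X\in\mathcal F_j$ for at most $2|X|$ states $j$.

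Now let $X$ be $\alpha$-random with $\alpha=1/(16L)$. Since $D\le NL$,
$$\sum_j\Pr[X\in\mathcal F_j]\le2\alpha D\le N/8.$$
Call $j$ good if $\Pr[X\in\mathcal F_j]<1/2$. At least $3N/4$ states are good.

For each good $j$, let $\mathcal G_j$ be the family given by the theorem above. For large $N$ we have $\alpha/(K\log D)\ge L^{-3}$. Hence $\emptyset\notin\mathcal G_j$, and
$$\mathcal G_j\text{ has at most }L^{3s}\text{ members of size at most }s,\quad\text{for every real }s\ge0.\tag{5}$$
Fix $T$ as in the lemma, and put $\mathcal G=\bigcup_{j\in T}\mathcal G_j$. We will give each threshold vector a short description that determines the trace on $T$.

**Step 2: a fractional stable matching.** Fix a threshold vector $t$, and put $d_i(q)=|\pi_i(q)-t_i|$. An *edge* is a pair $\gamma=(q,g)\in Q\times\mathcal G$, and it *contains* the neurons in $g$. Each neuron $i$ orders the edges containing it by increasing $d_i(q)$, breaking ties arbitrarily. Write $\gamma'\prec_i\gamma$ if $\gamma'$ comes earlier.

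By Brouwer's fixed point theorem, there are weights $x_\gamma\in[0,1]$ satisfying
$$x_\gamma=\min_{i\in g}\max\Big\{0,\ 1-\sum_{\gamma'\prec_i\gamma}x_{\gamma'}\Big\}\qquad\text{for every edge }\gamma=(q,g).$$
They have two properties.

- **(a)** The total weight of the edges containing any neuron is at most $1$. To see this, apply the equation to the last edge of positive weight in that neuron's order. Call the neuron *saturated* if its total is $1$.
- **(b)** Every edge $\gamma=(q,g)$ contains a saturated neuron $i$ such that $d_i(q')\le d_i(q)$ for all edges $(q',g')$ of positive weight containing $i$. To see this, take $i$ attaining the minimum. Then $\gamma$ and its predecessors at $i$ have total weight at least $1$, so by (a) all later edges have weight $0$.

Let $m=L/(12\lambda)$, so that $L^{3m}=N^{1/4}$. By (5), the members of $\mathcal G$ of size at most $m$ together contain at most $mN^{3/4}$ neurons. By (a), the edges with $|g|\le m$ therefore have total weight at most $mN^{3/4}$. The remaining edges have total weight at most $D/m$. Since $D\ge N$, for large $N$ we obtain
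$$\sum_{(q,g)}x_{(q,g)}|g|\le D,\qquad\sum_\gamma x_\gamma\le mN^{3/4}+\frac Dm\le\frac{13\lambda D}{L}.\tag{6}$$

**Step 3: the description.** Keep each edge $\gamma$ independently with probability $\min\{1,\lambda x_\gamma\}$. A saturated neuron lies in no kept edge with probability at most $\exp(-\lambda)\le1/L$.

The description lists the kept edges. It then gives each neuron $i$ a record, marked with one of three types.

1. If $i$ lies in a kept edge, let $q_i$ be the state of the first such edge in the list. Record the sign of $t_i-\pi_i(q_i)$ and the integer $\lfloor\log d_i(q_i)\rfloor$, which has at most $L+2$ possible values.
2. If $i$ is saturated but lies in no kept edge, record $t_i$.
3. Otherwise, record nothing.

An edge $(q,g)$ is written as a continuation bit, the state $q$, a state $j\in T$ with $g\in\mathcal G_j$, the size $|g|$ in unary, and the index of $g$ among the members of $\mathcal G_j$ of that size. By (5), this takes at most $3L+4\lambda|g|$ bits. One more bit ends the list. Each record takes at most $2\lambda$ bits, plus at most $2L$ bits if it has type 2.

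By (6), for large $N$ the expected length is at most
$$\lambda\,(39\lambda D+4\lambda D)+1+2\lambda D+2D\le44\lambda^2D\le0.11\,NL.$$
For each $t$, fix an outcome of positive probability with at most this length. At most $2^{0.11NL+1}\le2^{NL/8}$ descriptions occur.

**Step 4: the description determines the trace.** Suppose $t$ and $t'$ have the same description and realize $f$ and $f'$. If the traces on $T$ differ, then, after exchanging $t$ and $t'$ if necessary, some $q$ satisfies $f(q)=j\in T$ and $f'(q)\ne j$. Let
$$X=\{i:\pi_i(q)\text{ lies between }t_i\text{ and }t'_i\}.$$
Subtracting the two instances of (4) shows that $X\in\mathcal F_j$. So $X$ contains some $g\in\mathcal G_j$.

Using the weights and distances defined for $t$, let $i\in g$ be the neuron that (b) provides for the edge $(q,g)$. Since $i\in X$,
$$|t_i-t'_i|>d_i(q).\tag{7}$$
Neuron $i$ is saturated, so its record has type 1 or 2. Type 2 gives $t_i=t'_i$, contradicting (7).

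For type 1, put $s=\lfloor\log d_i(q_i)\rfloor$. Both $t_i$ and $t'_i$ lie on the same side of $\pi_i(q_i)$, at distances in $[2^s,2^{s+1})$. Kept edges have positive weight, so (b) gives
$$|t_i-t'_i|<2^s\le d_i(q_i)\le d_i(q).$$
This also contradicts (7). ∎

### B.3 Proof of Theorem 5.3

By Theorem 5.2 and monotonicity in $N$, we may assume that $N=n^2$ is a sufficiently large square. Put
$$D=\left\lfloor\min\left\{\frac k{121},\ \frac{NL}{400\lambda^2}\right\}\right\rfloor.$$
We show that $D^*(N,k)>D$. This follows from Theorem 5.2 if $D<N$, so assume $D\ge N$. In particular, $k\ge N$. Smaller networks can be padded with inactive neurons, so it suffices to exclude size exactly $D$.

**A finite family of frames.** Consider lists of $D$ pairs $(h,j)\in\{0,1\}^D\times Q$. For each list that admits a rational matrix sending every listed $h$ to its $e_j$, fix one such matrix. Call a frame *standard* if its vectors are the columns of one of these matrices. Since $D\le NL$, the number of standard frames is at most
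$$(2^DN)^D\,(N!)^D\le2^{3DNL}.\tag{8}$$

**From networks to frames.** Suppose one symbol permutes $Q$ cyclically, the probabilities are those of Lemma 5.1, and a weakly equivalent HRNN LM of size $D$ exists. Let $W$ be the matrix from that lemma. For each state $q$, choose a nonempty string $\mathbf y_q$ that reaches it.

Let $\pi_i$ list the states in nonincreasing order of $(Uh(\mathbf y_q))_i$. For any symbol $y$, the states $q$ with $h(\mathbf y_qy)_i=1$ form an initial segment of this order. Since $Wh(\mathbf y_qy)=e_{\delta(q,y)}$, the columns of $W$ and the orders $\pi_i$ form a frame that realizes every function $\delta(\cdot,y)$.

Choose $D$ of the vectors $h(\mathbf y_qy)$, repetitions allowed, that span all of them. Pair each with its state $\delta(q,y)$. The matrix fixed for this list agrees with $W$ on their span. So some *standard* frame realizes every $\delta(\cdot,y)$.

**A random automaton.** Let $Q=[n]\times[n]$, divided into the blocks $\{b\}\times[n]$. A *random function of type $b$* is
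$$f(u,v)=(b,\sigma_u(v)),$$
where $\sigma_1,\dots,\sigma_n$ are independent uniform permutations of $[n]$. Let one symbol permute $Q$ cyclically. For each $b\in[n]$, let $\lfloor(k-1)/n\rfloor$ further symbols act by independent random functions of type $b$. Any remaining symbols act as the identity.

Fix a standard frame. At most $N/4$ states are not good, so at least $n/2$ blocks contain a set $T$ of $\lceil n/2\rceil$ good states. For such a block $b$, the trace on $T$ of a function of type $b$ specifies $\lceil n/2\rceil$ values of each $\sigma_u^{-1}$. Any given trace therefore has probability at most
$$(n/2)^{-N/2}=2^{-NL/4+N/2}.$$
By Lemma B.1, the frame realizes a random function of type $b$ with probability at most $2^{-NL/8+N/2}\le2^{-NL/10}$.

At least $\frac n2\lfloor(k-1)/n\rfloor\ge k/4$ symbols have such a type, and their functions are independent. By (8), the probability that some standard frame realizes all the functions $\delta(\cdot,y)$ is at most
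$$2^{3DNL-kNL/40}<1,$$
because $D\le k/121$. Hence there is a transition function that no standard frame realizes. With the probabilities of Lemma 5.1, it defines a DPFSA of full support that has no weakly equivalent HRNN LM of size at most $D$. ∎
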